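# Which Conjunctive Queries Can Be Priced from Selection Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

In query-based pricing a seller prices a set of base queries, and any other query costs as much as the cheapest set of base queries that determines it. The deterministic revenue algorithms of Syrgkanis and Gehrke assume a polynomial-time oracle for this set. We ask when the oracle exists in the standard setting, where the base queries are the single-attribute selections, determinacy is instance-based, and the demanded query is fixed. Koutris et al. answered this for one conjunctive query without self-joins.

We answer it for every bundle of conjunctive queries, with arbitrary self-joins, projections and constants. There are three cases: the price is computable in polynomial time; or it has a constant-factor approximation but is NP-hard to approximate within some smaller constant; or it is NP-hard to approximate within a logarithmic factor. The case of a given bundle is decidable. We also show that the classification cannot be extended to unions of conjunctive queries with constants. Unless P = NP, some union has a pricing problem that is neither polynomial nor NP-hard, and tractability is undecidable for unions.

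## 1. Introduction

A data marketplace cannot list a price for every query that a buyer might ask. In the framework of Koutris et al. [2], it lists prices for simple base queries and derives all other prices from them. Syrgkanis and Gehrke [1] showed how to choose the base prices so that revenue is within a logarithmic factor of the optimum.

Their deterministic algorithms rest on one hypothesis, the *Polynomial Oracle Assumption*: given any base prices, the cheapest way to answer a demanded query can be found efficiently. The seller needs the same computation just to quote a price. Yet the known classification of this problem [2] covers only a single conjunctive query in which no relation appears twice. It leaves out multi-edge patterns in a graph, comparisons between two rows of one table, and general bundles of queries.

**Query Pricing Model.** The base queries are the selections $\sigma_{R.j=a}$, which return the tuples of relation $R$ with value $a$ in position $j$. A buyer demands a *bundle* $Q$, that is, a finite list of queries. The problem $\mathrm{Price}(Q)$ receives a database and the prices of its $m$ selections. It asks for the cheapest set of selections whose answers determine those of $Q$. The bundle is fixed, so all bounds are in data complexity.

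**Main Question.** *For which bundles $Q$ can $\mathrm{Price}(Q)$ be solved in polynomial time, and can the seller recognize them?*

### Our Results

We classify all bundles of conjunctive queries (Theorem 3). The first dividing line is syntactic, and is given by what we call a *hidden atom*. A bundle with a hidden atom is at least as hard to price as Set Cover. This is the main new step. With self-joins, projection alone does not cause hardness, because a tuple projected out of one answer may be displayed by another. Self-joins also create unintended answers in a reduction, and the buyer must determine these as well. We construct a database on which the unintended answers add nothing to the price.

Without hidden atoms, pricing is equivalent to deleting unary facts so as to avoid fixed patterns. This gives a constant-factor approximation. An algebraic test then decides whether the price can be computed exactly by linear programming or is NP-hard to approximate within some constant. Consequently, if P ≠ NP, one can decide for any finite list of conjunctive demands whether the assumption of [1] holds for selections.

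Finally, if P ≠ NP, both the dichotomy between P and NP-hard and its decidability fail for unions of conjunctive queries with constants (Theorem 12).

### Related Work

**Pricing Relational Data.** Koutris et al. [2] price generalized chain queries, and certain bundles of them, by a minimum cut. They prove that every conjunctive query without self-joins is polynomial or NP-complete to price. In their classification, a connected query with both free and existential variables is always hard. We know of no later classification that covers self-joins or general bundles. Subsequent work uses integer programming [3], designs other arbitrage-free functions [4], or optimizes revenue [1, 5].

**Resilience and Constraint Satisfaction.** Our deletion problems are relatives of *resilience* [6]. Bodirsky, Semanišinová and Lutz [7] connected resilience to valued constraint satisfaction and obtained a dichotomy for incidence-acyclic queries; see also [8]. Section 5 follows that viewpoint and is assembled from known methods. The use of types and of instances without short cycles comes from Feder and Vardi [9], and the algebraic results come from [10–13]. Section 6 uses Fagin's theorem [14] and Ladner's diagonalization [15].

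## 2. Query Pricing Model

In this section we define the problem and state the classification.

All relations have positive arity. An input consists of a finite column of possible values for each attribute, a database $D$ over these columns, and a nonnegative rational price for every selection. A set $V$ of selections *determines* $Q$ if every database over the columns that agrees with $D$ on $V$ also agrees with it on $Q$.

Adding a value to a column at price zero does not change the optimum. We therefore assume that all columns equal one domain, which contains the constants of $Q$. In reductions, a *prohibitive* price is one that exceeds the sum of all ordinary prices.

Given $V$, let $U_{R.j}=\{a:\sigma_{R.j=a}\notin V\}$. A tuple $R(a_1,\dots,a_r)$, whether or not it is in $D$, is *open* if $a_j\in U_{R.j}$ for all $j$. Otherwise it is *covered*. Let $D^-$ be the set of covered tuples of $D$, and let $D^+$ be $D$ together with all open tuples. The databases that agree with $D$ on $V$ are exactly those between $D^-$ and $D^+$. This gives the following test.

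**Lemma 1** ([2]). *$V$ determines a bundle $Q$ of monotone queries if and only if $Q(D^-)=Q(D^+)$.*

We allow arbitrary base prices, as the oracle of [1] must. Our hardness results also hold for base prices without arbitrage among themselves. Indeed, capping each selection at the cost of the cheapest other full column of its relation removes such arbitrage and changes no derived price.

**Conjunctive Queries.** A conjunctive query has a *body*, which is a finite set of relational atoms over variables and constants. Each variable is *free* or *existential*. A *match* of a body in a database maps variables to values, fixes constants, and sends every atom to a tuple. The answers are the restrictions of matches to the free variables. A *homomorphism* between bodies is a match of one in the other.

Let $Q=(q_1,\dots,q_r)$ have bodies $B_1,\dots,B_r$ on disjoint variables. Passing to equivalent queries [16], we assume that each $q_i$ is *minimal*: every homomorphism $B_i\to B_i$ that fixes the free variables is an automorphism. Two variables are adjacent if they share an atom, and distances refer to this graph.

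**Definition 2.** An atom $t\in B_i$ is *anchored* if it has a variable at finite distance from a free variable. It is *visible* if $t=\alpha(t')$ for some homomorphism $\alpha:B_j\to B_i$ and some atom $t'\in B_j$ without existential variables. Here $\alpha$ need not respect free variables. An atom is *hidden* if it is anchored and not visible.

An invisible atom contains an existential variable. By composition, every preimage of an invisible atom under a homomorphism between the bodies is invisible.

**Theorem 3.** *Every bundle $Q$ of minimal conjunctive queries falls into one of the following cases, and a valid case can be computed from $Q$.*

1. *$Q$ has no hidden atom, and $\mathrm{Price}(Q)$ is solvable in polynomial time.*
2. *$Q$ has no hidden atom, and $\mathrm{Price}(Q)$ has a polynomial-time constant-factor approximation but is NP-hard to approximate within $1+\varepsilon$, for some $\varepsilon>0$.*
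3. *$Q$ has a hidden atom, and $\mathrm{Price}(Q)$ is NP-hard to approximate within $c\log m$, for some $c>0$.*

*The constants depend on $Q$.*

**Example.** Consider the body $R(x,y),R(y,z),R(z,x)$. If only $x$ is free, all three atoms are hidden and we are in case 3.

If $x$ and $y$ are free, rotation makes every atom visible. Then $V$ determines the query exactly when no closed walk of length three in $D^+$ uses an open tuple (Lemma 5 below). An open loop gives such a walk, so $U_{R.1}$ and $U_{R.2}$ must be disjoint. Given that, such a walk has at most one open tuple. So $V$ must contain $\sigma_{R.1=a}$ or $\sigma_{R.2=b}$ whenever $a=b$ or $D$ has a walk of length two from $b$ to $a$, and this suffices. This is bipartite vertex cover, so we are in case 1 despite the projection.

The query $S(x),R(x,y),S(y)$ with both variables free encodes general vertex cover, and is in case 2.

## 3. Hardness of Hidden Atoms

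In this section we reduce Set Cover to $\mathrm{Price}(Q)$ when $Q$ has a hidden atom. Let $\mathcal S$ be a family of sets whose union is $E$. Sets will be represented by copies of an existential variable $z$, and elements by copies of the free variables nearest to $z$. Labels will carry the elements along shortest paths to $z$.

### 3.1 Choosing the Atom

For an atom $t$, let $F(t)$ be the set of its positions that hold free variables. Let $f$ be the largest $|F(t)|$ over hidden atoms. A *candidate* is a pair $(t,z)$ where $t$ is hidden, $|F(t)|=f$, and $z$ is an existential variable of $t$. Write $\delta(z)\geq1$ for the distance from $z$ to the nearest free variable, and $X(z)$ for the set of free variables at that distance.

Among all candidates in all bodies, choose $(t,z)$ to minimize $\delta(z)$ and, subject to this, to maximize $|X(z)|$. Put $d=\delta(z)$, $X=X(z)$ and $k=|X|$. If $f>0$, then $d=1$ and the free variables of $t$ lie in $X$.

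Let $B$ be the body containing $t$. The *layer* $\ell(y)$ of a variable of $B$ is its distance from $z$. Constants have layer $\infty$.

### 3.2 The Database and the Prices

A *label* is a subset of $X\times E$. Put $A_e=X\times\{e\}$ for $e\in E$. Each variable or constant $y$ of $B$ has the following labeled *copies*.

- If $\ell(y)>d$, the only copy is $y$ itself, with empty label.
- If $\ell(y)=d$, there is a copy $(y,A)$ for each label $A$ with $|A|\le1$.
- If $0<\ell(y)<d$, there is a copy $(y,A)$ for each label $A$ with $|A|\le k$.
- The variable $z$ has a *helper* copy $(z,A)$ for each label $A$ with $|A|\le k$ that is not of the form $A_e$. It also has a copy $z_S$ with label $X\times S$ for each $S\in\mathcal S$.

The domain consists of these copies and the constants of $Q$. Copies of variables are distinct from all constants. Let $\pi$ send each copy to its original.

A *lift* of an atom of $B$ is a tuple that $\pi$ maps to that atom. A lift is *nested* if $\mathrm{label}(b)\subseteq\mathrm{label}(a)$ for all its entries $a,b$ with $\ell(\pi b)=\ell(\pi a)+1\le d$. A lift of $t$ is *spare* if it has an empty label in some position of $F(t)$. The database $D$ consists of all nested lifts and all spare lifts.

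Let $R$ be the relation of $t$, and fix a position $j_0$ of $t$ that holds $z$. The prices are as follows.

- Each $\sigma_{R.j_0=z_S}$ costs $1$.
- For $j\ne j_0$ and a copy $a$ of the $j$-th entry of $t$, the selection $\sigma_{R.j=a}$ is prohibitive, unless $j\in F(t)$ and $a$ has empty label.
- Every other selection costs $0$.

Since $Q$ is fixed, the instance has polynomial size.

**Theorem 4.** *The price of $Q$ on this instance is the minimum size of a set cover.*

*Proof.* **A determining set gives a cover.** Suppose that $V$ determines $Q$ and contains no prohibitive selection. Fix $e\in E$ and some $S\ni e$. Map $z$ to $z_S$, each variable of layers $1,\dots,d-1$ to its copy with label $A_e$, and each $x\in X$ to $(x,\{(x,e)\})$. Map every remaining variable to its copy with empty label. All atoms go to nested lifts, so this is a match of $B$ in $D$.

By Lemma 1, some match $h$ in $D^-$ has the same values on the free variables. The homomorphism $\pi h$ fixes the free variables, so it is an automorphism. Composing $h$ with its inverse, we may assume that $\pi h$ is the identity.

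The tuple $h(t)$ is not spare, so every tuple used by $h$ is nested. Following a shortest path from each $x\in X$ to $z$, we find that the label of $h(z)$ contains $A_e$. No helper has such a label. Hence $h(z)=z_{S'}$ for some $S'\ni e$. The tuple $h(t)$ is covered, and all selections that could cover it are prohibitive except $\sigma_{R.j_0=z_{S'}}$. So the sets bought by $V$ cover $E$.

**A cover gives a determining set.** Let $\mathcal C\subseteq\mathcal S$ be a cover. Buy all selections of price zero, and buy $\sigma_{R.j_0=z_S}$ for $S\in\mathcal C$. Every open tuple is then a lift of $t$ that is not spare and has some $z_S$ with $S\notin\mathcal C$ in position $j_0$. In particular, every tuple of $D^+$ is a lift, and it is nested unless it is a lift of $t$.

Let $h$ be a match in $D^+$ of any body $B'$ of the bundle. We construct a match $h'$ in $D^-$ with the same values on the free variables.

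The map $\alpha=\pi h$ is a homomorphism $B'\to B$. For a variable $u$ of $B'$, write $\ell(u)$ for $\ell(\alpha(u))$ and $\lambda(u)$ for the label of $h(u)$. Draw an arc $u'\to u$ when the two variables share an atom and $\ell(u')=\ell(u)+1\le d$. Define
$$\lambda^*(u)=\bigcup\{\lambda(x): x\text{ is free and reaches }u\text{ by zero or more arcs}\}.$$
The variables of $t$ lie in layers $0$ and $1$. So an arc into a positive layer comes from an atom that $h$ sends to a nested lift. It follows that
$$\lambda^*(u)\subseteq\lambda(u)\quad\text{if }\ell(u)\ge1,\text{ with equality if }u\text{ is also free.}\tag{1}$$

Consider an atom $t'\in B'$ with $\alpha(t')=t$. It is invisible, and its positions in $F(t)$ hold variables. Call it *aligned* if all these variables are free. In that case $F(t')=F(t)$, since otherwise $t'$ would be hidden with $|F(t')|>f$. Call $u$ *critical* if it occurs in an aligned atom and $\alpha(u)=z$. Critical variables are therefore existential. We claim that
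$$|\lambda^*(u)|\le k\quad\text{for every critical }u.\tag{2}$$
This is clear if no free variable reaches $u$. Otherwise $u$ and its aligned atom form a candidate, so $\delta(u)\ge d$. A free variable $x$ that reaches $u$ does so in $\ell(x)\le d$ arcs. Hence $\ell(x)=d=\delta(u)$ and $x\in X(u)$. By the choice of $z$ we have $|X(u)|\le k$. Labels in layer $d$ have at most one element, so (2) follows.

Now define $h'$ as follows.

- If $1\le\ell(u)\le d$, let $h'(u)=(\alpha(u),\lambda^*(u))$. This copy exists by (1).
- If $u$ is critical and $\lambda^*(u)=A_e$, let $h'(u)=z_S$ for some $S\in\mathcal C$ containing $e$.
- If $u$ is any other critical variable, let $h'(u)$ be the helper $(z,\lambda^*(u))$. It exists by (2).
- Otherwise let $h'(u)=h(u)$.

Then $\pi h'=\alpha$, and by (1) the free variables keep their values. It remains to check that $h'(s)\in D^-$ for each atom $s\in B'$.

Suppose first that $\alpha(s)=t$ and $s$ is not aligned. Then some position in $F(t)$ holds an existential variable $u$, and $\ell(u)=d=1$. No arc enters $u$, so $\lambda^*(u)=\emptyset$. Thus $h'(s)$ is spare, and hence is a covered tuple of $D$.

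In all other cases $h'(s)$ is nested. To see this, take an arc $u'\to u$ within $s$. If $\ell(u)\ge1$ or $u$ is critical, the new label of $u$ contains $\lambda^*(u)\supseteq\lambda^*(u')$. Otherwise $s$ contains a noncritical variable of layer $0$, so it is not aligned, and therefore $\alpha(s)\ne t$. Then $h(s)$ is nested and $u$ keeps its value, so $\lambda^*(u')\subseteq\lambda(u')\subseteq\lambda(u)$ as required.

Finally, $h'(s)$ is covered in these cases too. Either it is not a lift of $t$, or $s$ is aligned and position $j_0$ holds a helper or a bought $z_S$. ∎

Set Cover is NP-hard to approximate within some constant times the logarithm of the instance size [17]. This proves case 3 of Theorem 3.

## 4. Equivalence to Pattern Deletion

In this section $Q$ has no hidden atom. We first show that the buyer then has very little choice in how an answer is certified.

**Lemma 5.** *$V$ determines $Q$ if and only if, for every $i$:*

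*(a) no match of $B_i$ in $D^+$ sends an anchored atom to an open tuple;*

*(b) if $B_i$ has a match in $D^+$, then it has one in $D^-$.*

*Proof.* Suppose that $V$ determines $Q$. Condition (b) follows from Lemma 1. For (a), let $h$ be a match of $B_i$ in $D^+$ and let $t$ be anchored. Then $t$ is visible, say $t=\alpha(t')$ with $\alpha:B_j\to B_i$. The match $h\alpha$ gives an answer to $q_j$. Since $t'$ has no existential variables, every match giving this answer uses $h(t)$. Hence $h(t)\in D^-$.

Conversely, assume (a) and (b), and let $h$ be a match of $B_i$ in $D^+$. Keep $h$ on the variables connected to free variables, and use the match from (b) on the rest. This gives the same answer in $D^-$. ∎

Consider finite structures with *fixed* relations of any positive arity and *deletable* relations of arity one. A *pattern* is a nonempty connected body without constants, read as the statement that it has a match. A Boolean combination $\Theta$ of patterns is *admissible* if patterns with a deletable atom occur in it only negatively.

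The problem $\mathrm{Del}(\Theta)$ receives a structure with nonnegative weights on its deletable facts. It asks for a lightest set of such facts whose deletion makes $\Theta$ true. Feasibility is tested by deleting them all.

**Theorem 6.** *From $Q$ one can compute finitely many admissible conditions $\Theta_\gamma$ such that:*

1. *feasible instances of each $\mathrm{Del}(\Theta_\gamma)$ reduce in polynomial time to instances of $\mathrm{Price}(Q)$ with the same optimum;*
2. *if every $\mathrm{Del}(\Theta_\gamma)$ has a polynomial-time $\beta$-approximation, where $\beta\ge1$, then so does $\mathrm{Price}(Q)$.*

*Proof.* Let (b′) be the weaker condition that if $B_i$ has a match in $D^+$, then it has one in $D$. We view the relations of $D$ as fixed and the relations $U_{R.j}$ as deletable, so that buying a selection deletes a fact. Membership in $D^+$ is expressed by
$$R(y_1,\dots,y_r)\ \vee\ \bigwedge_jU_{R.j}(y_j).$$
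Thus (a) and (b′) are Boolean combinations of Boolean conjunctive queries, and those that mention some $U_{R.j}$ occur only negatively.

Let $C$ be the set of constants of $Q$. A *ground state* $\gamma$ specifies which tuples over $C$ belong to $D$ and which selections on values in $C$ are bought. We require these selections to cover these tuples.

Given $\gamma$, we remove the constants. Split each relation according to which positions hold which constants, and keep only the nonconstant entries. Replace each Boolean conjunctive query by the disjunction over all ways of assigning constants to some of its variables. Evaluate variable-free atoms using $\gamma$, and break what remains into connected components. The result is an admissible condition $\Theta_\gamma$ that expresses (a) and (b′) for all $i$.

*Part 1.* An instance of $\mathrm{Del}(\Theta_\gamma)$, together with $\gamma$, encodes a database $D$. For a nonconstant $a$, price $\sigma_{R.j=a}$ at the weight of $U_{R.j}(a)$, or at zero if that fact is absent. Give selections on constants zero or prohibitive prices according to $\gamma$. Finally, add a second copy $D'$ of $D$ that shares only the constants with $D$, and price all selections on its new values at zero.

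Suppose that $V$ contains every selection of price zero and no prohibitive one. Then all of $D'$ is covered. Folding $D'$ onto $D$ maps $D^+\cup D'$ to $D^+$ and fixes every open tuple. So adding $D'$ affects neither (a) nor the premise of (b). Moreover, a body has a match in $D^-\cup D'$ exactly when it has one in $D$. By Lemma 5, $V$ determines $Q$ on $D\cup D'$ exactly when the corresponding deletions satisfy $\Theta_\gamma$.

*Part 2.* Try every set $V_0$ consisting of some selections on constants and at most $\sum_i|B_i|$ other selections. There are polynomially many. Obtain $D_0$ from $D$ by removing the tuples over $C$ that $V_0$ does not cover. Discard $V_0$ unless every body with a match in $D_0$ has a match there that is entirely covered by $V_0$.

The pair $(D_0,V_0)$ defines a ground state $\gamma$. Run the algorithm for $\mathrm{Del}(\Theta_\gamma)$ on $D_0$, with one deletable fact for each selection outside $V_0$ on a nonconstant value, weighted by its price. If there is a solution, add $V_0$ to it. Return the cheapest set found.

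Each set found satisfies (a) and (b′) on $D_0$, and hence (b), by the test on $V_0$. Under this set, $D$ and $D_0$ differ only in open tuples, so they have the same $D^-$ and $D^+$. The set therefore determines $Q$ on $D$.

Now let $V^*$ be optimal. Put into $V_0$ its selections on constants. For each body with a match in $D^-$, also put in one selection of $V^*$ covering each tuple of one such match. By Lemma 5, this $V_0$ is not discarded and $V^*\setminus V_0$ is feasible for its deletion problem. So the set returned costs at most $\beta$ times the optimum. ∎

## 5. Solving the Deletion Problems

In this section we prove the following statement. With Theorems 4 and 6, it completes the proof of Theorem 3.

**Theorem 7.** *For every admissible $\Theta$, the problem $\mathrm{Del}(\Theta)$ has a polynomial-time constant-factor approximation. It is either solvable in polynomial time or NP-hard to approximate within some constant greater than one. A valid alternative can be computed from $\Theta$.*

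### 5.1 Forbidden Patterns

For a finite set $\mathcal F$ of patterns, let $\mathrm{Del}(\mathcal F)$ be the problem of making a structure *avoid* $\mathcal F$, that is, have no match of any member. This is a weighted hitting set problem with sets of bounded size. Rounding its linear relaxation gives a constant-factor approximation. We show that it suffices to treat these problems.

Let $\mathcal P$ be the patterns of $\Theta$, and let $\mathcal P_0$ be those without deletable atoms. Write $\mathrm{Av}(J)$ for the members of $\mathcal P$ with no match in $J$. Call $\mathcal F$ *good* if $\mathcal F=\mathrm{Av}(J)$ for some $J$ satisfying $\Theta$. The disjoint union $J_{\mathcal F}$ of the patterns in $\mathcal P\setminus\mathcal F$ maps into any such $J$, so it is then a witness too. Goodness is therefore decidable. Call a good set *minimal* if no proper good subset has the same intersection with $\mathcal P_0$.

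By admissibility, deletions make an instance $I$ satisfy $\Theta$ exactly when they make it avoid some minimal $\mathcal F$ with $\mathcal F\cap\mathcal P_0=\mathrm{Av}(I)\cap\mathcal P_0$. So exact or approximate algorithms for all minimal $\mathcal F$ give the same for $\Theta$.

Conversely, let $\mathcal F$ be minimal and let $I$ be a feasible instance of $\mathrm{Del}(\mathcal F)$. Add a disjoint copy of $J_{\mathcal F}$ with prohibitive weights. Any result $J$ of deletions within $I$ has $\mathrm{Av}(J)\subseteq\mathcal F$. Since patterns are connected and $I$ is feasible, $\mathrm{Av}(J)$ and $\mathcal F$ agree on $\mathcal P_0$. By minimality, $J$ satisfies $\Theta$ exactly when $\mathrm{Av}(J)=\mathcal F$, that is, when what remains of $I$ avoids $\mathcal F$. So $\mathrm{Del}(\mathcal F)$ reduces to $\mathrm{Del}(\Theta)$ with the same optimum.

### 5.2 A Finite Set of Types

Fix $\mathcal F$, and let $g\ge1$ bound the number of atoms and the number of variables in each of its patterns. A *piece* is a structure with at most $g$ facts and a distinguished root, in which every element other than the root occurs in a fact. Pieces need not be connected. Up to isomorphism there are finitely many. Let $\mathrm{tp}_J(a)$ be the set of pieces that map homomorphically into $J$ with the root going to $a$.

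Let $A$ be a structure with only fixed facts, and let $\tau$ assign a set of pieces to each element. Form $A[\tau]$ by attaching to each $a$, at the root, a fresh copy of every piece in $\tau(a)$. Call $\tau$ *consistent on $A$* if $A[\tau]$ avoids $\mathcal F$ and $\mathrm{tp}_{A[\tau]}(a)=\tau(a)$ for all $a\in A$. Consistent assignments are closed under intersection, because $A[\tau\cap\tau']$ embeds in both $A[\tau]$ and $A[\tau']$. A *type* is a set of pieces that is consistent on the one-element structure with no facts. Let $T$ be the set of types.

Let $\Gamma$ consist of the following cost functions over $T$.

- For each nonempty $A$ with at most $g$ elements, $\rho_A$ is $0$ on consistent assignments and $\infty$ on the others.
- For each deletable relation $U$, the unary function $c_U$ is $0$ on types containing the piece $U(\mathrm{root})$ and $1$ on the others.

A *$\Gamma$-instance* $K$ is a sum of such terms over a set of variables, to be minimized. The terms $c_U$ may have nonnegative weights. The *incidence graph* of $K$ joins each $\rho$-term to its variables.

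If no $\rho$-term repeats a variable, $K$ defines a deletion instance $I(K)$ whose elements are its variables. Each term $\rho_A$ contributes a copy of $A$ on its variables. The terms $c_U(x)$ contribute the fact $U(x)$ with their total weight.

**Lemma 8.** *$K$ and $I(K)$ have the same optimum in each of these cases:*

1. *$K$ has a term $\rho_A$ for every nonempty induced substructure $A$, with at most $g$ elements, of the fixed part of $I(K)$;*
2. *the incidence graph has no cycle of length at most $2g$.*

*Proof.* Suppose that deletions turn $I(K)$ into a structure $J$ avoiding $\mathcal F$, and put $\tau=\mathrm{tp}_J$. For any substructure $A$ of the fixed part, $A[\tau]$ maps into $J$ by a homomorphism fixing $A$. Hence $\tau$ is consistent on $A$. So $\tau$ is an assignment of types whose cost is the deleted weight.

Conversely, let $\tau$ have finite cost, and delete $U(x)$ whenever $c_U(\tau(x))=1$. We must show that the result avoids $\mathcal F$. In case 1, any match would lie in $A[\tau]$ for a single term $\rho_A$, which is impossible.

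In case 2, for a set $Z$ of $\rho$-terms, let $G_Z$ consist of all variables with their pieces attached, together with the facts contributed by $Z$. Any match would lie in some $G_Z$ with $|Z|\le g$. We show by induction on $|Z|$ that these structures avoid $\mathcal F$. For $Z=\emptyset$ this follows from the definition of a type, since patterns are connected.

For nonempty $Z$, the incidence graph of $Z$ is a forest. So some term $\rho_A\in Z$ has a variable $a$ such that none of its other variables occurs in the rest of $Z$. The facts of $A[\tau]$ meet the other facts of $G_Z$ at most in $a$. Given a match in $G_Z$, the facts that it uses in $A[\tau]$ form a piece rooted at $a$. By consistency this piece belongs to $\tau(a)$, so a copy of it is attached at $a$. Moving that part of the match to the copy gives a match in $G_{Z\setminus\{\rho_A\}}$, a contradiction. ∎

### 5.3 Linear Programming or Hardness

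An operation $o:T^k\to T$ is *cyclic* if rotating its arguments does not change its value. It *preserves* a relation if applying it coordinatewise to $k$ tuples of the relation always gives a tuple of the relation. A *cyclic fractional polymorphism* of $\Gamma$ is a distribution over cyclic $k$-ary operations such that
$$\mathbb E_o\big[\phi(o(\mathbf x^1,\dots,\mathbf x^k))\big]\le\frac1k\sum_{i=1}^k\phi(\mathbf x^i)$$
for every $\phi\in\Gamma$ and all argument tuples $\mathbf x^1,\dots,\mathbf x^k$.

Fix a prime $k>|T|$. Our test asks whether such a distribution exists. This is a finite linear feasibility problem, so it is decidable. We use two published results.

**Fact A** (Kolmogorov, Krokhin and Rolínek [10]). *Suppose that a set of cost functions on a finite domain has a cyclic fractional polymorphism of arity at least two. In any instance, restrict each variable to the values that it takes in finite-cost assignments. Then the basic linear programming relaxation has the same value as the instance.*

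**Fact B** (Barto and Kozik [12]; Jonsson, Krokhin and Kuivinen [13]). *Let $O$ be a relation on a finite set $T$, and let $k>|T|$ be prime. Suppose that no cyclic $k$-ary operation preserves $O$. Then, for some $\eta>0$, it is NP-hard to distinguish satisfiable systems of $O$-constraints from those in which every assignment violates at least an $\eta$ fraction. This holds even with a constant bound on the occurrences of each variable.*

In Fact B, the core of $O$ has no cyclic polymorphism of arity $k$ either. By [12] its idempotent algebra is not Taylor, or equivalently has a nontrivial factor with only projections. Theorem 3.6 and Lemma 2.11 of [13] then give the gap.

**Lemma 9.** *If the test succeeds, $\mathrm{Del}(\mathcal F)$ is solvable in polynomial time.*

*Proof.* Every input equals $I(K)$ for a polynomial-size $K$ as in case 1 of Lemma 8. The hard constraints are closed under intersection, which is a semilattice operation. So the values that a variable takes in finite-cost assignments can be found in polynomial time [18]. Fact A then gives the optimum by a linear program of polynomial size. To recover a solution, repeatedly delete a fact whose removal lowers the optimum by exactly its weight, until the structure avoids $\mathcal F$. ∎

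**Lemma 10.** *If the test fails, $\mathrm{Del}(\mathcal F)$ is NP-hard to approximate within some constant greater than one.*

*Proof.* We begin with a standard duality argument (compare [11]). Since the test fails, linear programming duality gives nonnegative integers $y(U,\mathbf x)$, for $\mathbf x\in T^k$, such that
$$\sum_{U,\mathbf x}y(U,\mathbf x)\,c_U(o(\mathbf x))>\frac1k\sum_{i=1}^k\sum_{U,\mathbf x}y(U,\mathbf x)\,c_U(x_i)\tag{3}$$
for every cyclic $o$ that preserves the zero sets of all the $\rho_A$. Summing over rotations, we may assume that $y$ is invariant under rotating $\mathbf x$.

Let $K_0$ be the following instance with variable set $T^k$. Its $\rho$-terms state that the assignment, viewed as an operation, preserves all these zero sets. It also has $y(U,\mathbf x)$ copies of each term $c_U(\mathbf x)$. The projections are feasible, and their average cost is the right side of (3). Thus $K_0$ has a finite optimum $\mu$, and no optimal assignment is cyclic.

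Let $O$ be the set of optimal assignments, viewed as a relation of arity $|T|^k$. Rotating the arguments of an optimal assignment gives another one. If a cyclic $k$-ary operation preserved $O$, applying it to the $k$ rotations of one member would give a cyclic member. So Fact B applies to $O$.

Given a system of $n$ constraints from Fact B, replace each by a copy of $K_0$ on its variables, and call the sum $K$. Costs are integers or infinite. Hence $\mathrm{opt}(K)=\mu n$ in the satisfiable case, and $\mathrm{opt}(K)\ge(\mu+\eta)n$ in the other case.

We now remove short cycles. Occurrences are bounded, so we can color the $\rho$-terms with constantly many colors such that terms sharing a variable have different colors and all terms of color $\kappa$ have the same arity $r_\kappa$. Fix $0<\varepsilon<1/|T|$. There are a constant $N$ and sets $H_\kappa\subseteq[N]^{r_\kappa}$ with these properties:

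- $H_\kappa$ meets every product of $r_\kappa$ subsets of $[N]$ that each have size at least $\varepsilon N$.
- No tuple repeats an entry, and the incidence graph between $[N]$ and the disjoint union of the $H_\kappa$ has no cycle of length at most $2g$.

This is the argument of Erdős and Hajnal [19]. Draw $LN$ uniform tuples per color, for a large constant $L$. By a Chernoff bound and a union bound over at most $2^{r_\kappa N}$ products, with high probability every such product receives $\Omega(N)$ draws. The expected number of repeated entries and short cycles is $O(1)$ as $N$ grows. Delete one draw for each.

Define $K'$ on the variables $(x,\nu)$, where $x$ is a variable of $K$ and $\nu\in[N]$. Put each term $c_U(x)$ on all $N$ copies of $x$. For each term $\rho_A(x_1,\dots,x_r)$ of color $\kappa$ and each $(\nu_1,\dots,\nu_r)\in H_\kappa$, include the term $\rho_A((x_1,\nu_1),\dots,(x_r,\nu_r))$.

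No such term repeats a variable. By the coloring, the natural map from the incidence graph of $K'$ to that of the $H_\kappa$ is injective on every neighborhood. So $K'$ has no cycle of length at most $2g$, and case 2 of Lemma 8 applies.

Copying an assignment shows that $\mathrm{opt}(K')\le N\,\mathrm{opt}(K)$. Conversely, take a finite-cost assignment of $K'$. Call a type *popular* for $x$ if at least $\varepsilon N$ copies of $x$ receive it. Give $x$ the popular type that minimizes the sum of its terms $c_U(x)$. By the first property of the $H_\kappa$, this assignment is feasible for $K$. At least $(1-\varepsilon|T|)N$ copies of each variable have popular types, so
$$\mathrm{opt}(K')\ge(1-\varepsilon|T|)\,N\,\mathrm{opt}(K).$$
Choose $\varepsilon$ so that $(1-\varepsilon|T|)(\mu+\eta)\ge\mu+\eta/2$. The optimum of $I(K')$ is then at most $\mu nN$ in the satisfiable case and at least $(\mu+\eta/2)nN$ in the other. Infeasible instances can be recognized directly, so the hardness holds on feasible ones. ∎

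Lemmas 9 and 10, applied to every minimal $\mathcal F$, prove Theorem 7.

## 6. Unions of Conjunctive Queries

In this section we show that the classification fails once unions are allowed. The head of a disjunct may contain constants and repeated variables. A bundle of unions can then be written as a single union, by padding the heads with a constant and tagging each member with its own constant.

Let $G$ be a set of positive integers such that $k\in G$ is decidable in time polynomial in $k$. Let $\mathrm{VC}_G$ be the decision version of weighted vertex cover, with loops allowed, where a graph is rejected unless its number of vertices is in $G$.

**Lemma 11.** *From a polynomially clocked machine for $G$ one can compute a union of conjunctive queries whose pricing problem is equivalent to $\mathrm{VC}_G$ under polynomial-time Turing reductions.*

*Proof.* Fagin's construction [14] gives a relational first-order sentence $\varphi$ whose nonempty finite models have exactly the sizes in $G$. A model of size $k\in G$ encodes the run of the machine and can be built in time polynomial in $k$. Push all negations in $\varphi$ to the atoms.

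Add unary relations $N,W$ and a binary relation $E$. For each subformula $\theta(\bar x)$, add a relation $T_\theta(o,\bar x)$, where $o$ is a dummy argument. Suppressing arguments, consider the rules
$$N(o)\to T_\varphi,\qquad T_{\theta\wedge\theta'}\to T_\theta\wedge T_{\theta'},\qquad T_{\theta\vee\theta'}\to T_\theta\vee T_{\theta'},$$
$$T_{\exists y\theta}\to\exists y\,(N(y)\wedge T_\theta),\qquad T_{\forall y\theta}\wedge N(y)\to T_\theta,$$
together with $T_\theta\to\theta$ and $T_{\neg\theta}\wedge\theta\to\mathit{false}$ for atomic $\theta$. If all rules hold and $N\neq\emptyset$, induction on subformulas shows that the restriction of the database to $N$ satisfies $\varphi$. Hence $|N|\in G$. Conversely, any model of $\varphi$ extends in polynomial time to a database satisfying the rules.

Each rule has the form $\psi(\bar x)\to\bigvee_j\chi_j(\bar x)$, where $\psi$ is a conjunction of atoms, each $\chi_j$ is conjunctive, and the disjunction may be empty. Our bundle contains:

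1. the identity query on every relation other than $W$;
2. the query $q(x,y)=E(x,y)\wedge N(x)\wedge N(y)\wedge W(x)\wedge W(y)$;
3. for each rule, the following query with free variables $\bar x,w$:
$$\big[\psi(\bar x)\wedge N(w)\wedge W(w)\big]\ \vee\ \bigvee_j\big[\psi(\bar x)\wedge N(w)\wedge\chi_j(\bar x)\big].$$

Equalities are removed by identifying variables within a disjunct.

An identity query is determined exactly when a full column of its relation is bought. So an optimal solution buys the cheapest column of each relation other than $W$. After that, $D^-$ and $D^+$ differ only in $W$.

If $D$ violates a rule, the query of that rule reveals $W\cap N$. It is then necessary and sufficient to buy $\sigma_{W.1=a}$ for all $a\in N$.

If $D$ satisfies all rules, the queries in item 3 do not depend on $W$, and only $q$ matters. By Lemma 1, every $E$-edge within $N$ needs a bought endpoint, and an endpoint must be bought if the other one is in $W$. Representing forced purchases by loops gives a weighted vertex cover instance on $N$, where $N$ is empty or $|N|\in G$. An oracle for $\mathrm{VC}_G$ finds its optimum by binary search, and finds an optimal cover by tentatively adding loops.

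In the other direction, take a weighted graph with $k\in G$ vertices. Build a database satisfying the rules, with the vertices as $N$, the edges as $E$, and $W$ empty. Price the selections on $W$ by the vertex weights, and all others at zero. The price of the bundle is the minimum weight of a vertex cover. ∎

**Theorem 12.** *Assume P ≠ NP. There is a union of conjunctive queries with constants whose pricing problem is neither solvable in polynomial time nor NP-hard, even under Turing reductions. Moreover, it is undecidable whether a given such union can be priced in polynomial time.*

*Proof.* We choose $G$ by Ladner's method [15]. Enumerate the polynomially clocked oracle machines $M_0,M_1,\dots$. We define a stage function $s$ with $s(1)=0$, and put $G=\{k:s(k)\text{ is even}\}$.

To compute $s(k+1)$, spend $k$ steps on a brute-force search, in a fixed order, for the following witness.

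- If $s(k)=2i$, an input on which $M_i$ with the empty oracle fails to decide $\mathrm{VC}_G$.
- If $s(k)=2i+1$, an input on which $M_i$ with oracle $\mathrm{VC}_G$ fails to decide SAT.

Abandon the search if it needs to know whether an integer above $k$ is in $G$. Increase the stage by one if a witness is found, and keep it otherwise. Membership in $G$ is decidable in time polynomial in $k$.

Suppose that $s$ is eventually constant. Then no witness exists for the last stage, since any witness would eventually be found. If that stage is even, $G$ is cofinite, so $\mathrm{VC}_G$ is NP-complete, yet $M_i$ decides it. If it is odd, $G$ is finite, so $\mathrm{VC}_G$ is in P, yet SAT reduces to it. Both contradict P ≠ NP. So every stage is passed, and Lemma 11 gives the first claim.

For the second claim, given a Turing machine $M$, let $G$ be the set of $k$ such that $M$ halts on the empty input within $k$ steps. If $M$ never halts, $\mathrm{VC}_G$ is trivial. Otherwise it is NP-complete. Lemma 11 thus reduces the halting problem to recognizing tractable unions. ∎

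## 7. Discussion and Conclusions

We classified the data complexity of pricing bundles of conjunctive queries from selections. If buyers draw their demands from a fixed finite list of bundles in case 1, the oracle assumed by Syrgkanis and Gehrke exists. Their deterministic single-price and multi-price schemes then run in polynomial time. If any bundle on the list is in case 2 or 3, the oracle does not exist unless P = NP.

Unions behave differently because one disjunct can mask the answers of another. This lets a query test arbitrary first-order properties of the data. For conjunctive queries, an anchored atom is either visible, and then no match may use an open tuple for it, or hidden, and then Set Cover is already present.

## 8. Future Directions

Our test between cases 1 and 2 is effective, but the set of types is enormous. We do not have a syntactic description of the tractable bundles comparable to the one in [2]. It would be useful to know whether they can all be priced by minimum cuts.

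In case 3 we prove only a lower bound. It remains to identify the bundles for which a logarithmic approximation exists.

## References

[1] V. Syrgkanis and J. Gehrke. Pricing queries (approximately) optimally. arXiv:1508.05347, 2015.

[2] P. Koutris, P. Upadhyaya, M. Balazinska, B. Howe and D. Suciu. Query-based data pricing. *J. ACM* 62(5), 2015.

[3] P. Koutris, P. Upadhyaya, M. Balazinska, B. Howe and D. Suciu. Toward practical query pricing with QueryMarket. *SIGMOD*, 2013.

[4] S. Deep and P. Koutris. The design of arbitrage-free data pricing schemes. *ICDT*, 2017.

[5] S. Chawla, S. Deep, P. Koutris and Y. Teng. Revenue maximization for query pricing. *PVLDB* 13(1), 2019.

[6] C. Freire, W. Gatterbauer, N. Immerman and A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. *PVLDB* 9(3), 2015.

[7] M. Bodirsky, Ž. Semanišinová and C. Lutz. The complexity of resilience problems via valued constraint satisfaction. *LICS*, 2024; arXiv:2309.15654.

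[8] M. Bodirsky and Ž. Semanišinová. The complexity of resilience for digraph queries. arXiv:2601.05346, 2026.

[9] T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1), 1998.

[10] V. Kolmogorov, A. Krokhin and M. Rolínek. The complexity of general-valued CSPs. *SIAM J. Comput.* 46(3), 2017.

[11] M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. *ICALP*, 2015.

[12] L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.* 8(1), 2012.

[13] P. Jonsson, A. Krokhin and F. Kuivinen. Hard constraint satisfaction problems have hard gaps at location 1. *Theoret. Comput. Sci.* 410, 2009. Numbering follows arXiv:0712.1532.

[14] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.

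[15] R. Ladner. On the structure of polynomial time reducibility. *J. ACM* 22(1), 1975.

[16] A. Chandra and P. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.

[17] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

[18] P. Jeavons, D. Cohen and M. Gyssens. Closure properties of constraints. *J. ACM* 44(4), 1997.

[19] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* 17, 1966.
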